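# The Smoothed Complexity of the Worst Case Finite Optimal Value in Interval Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst case finite optimal value of an interval linear program is the supremum of the optimal values of its feasible realizations. We determine the noise exponent of its smoothed complexity for every fixed arrangement of interval coefficients. View the interval coefficients of the constraints as edges of a bipartite graph on the rows and columns, the right-hand side being one more column, and let $r\ge1$ be the number of edges in a spanning forest. Suppose that the number of interval coefficients is fixed, the data lie in $[-1,1]$, and all midpoints receive finely discretized Gaussian noise of size $\sigma\le1$. Then the value can be computed exactly in expected time $(1/\sigma)^{r-1}$ times a polynomial in the input size. Under the randomized Strong Exponential Time Hypothesis, no algorithm has a smaller exponent, for any graph with $r\ge2$, even if an additive error $\sigma$ is allowed. Both results hold in each of the three canonical forms. Without noise, two interval coefficients in the constraints already make the problem NP-hard.

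**Key words:** linear programming, interval analysis, interval linear programming, smoothed analysis, fine-grained complexity

## 1. Introduction

A linear programming (LP) problem with data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$ is commonly written in one of the forms

$$f(A,b,c)=\min\ c^Tx\ \text{ subject to }\ Ax=b,\ x\ge0,\tag{A}$$

$$f(A,b,c)=\min\ c^Tx\ \text{ subject to }\ Ax\le b,\tag{B}$$

$$f(A,b,c)=\min\ c^Tx\ \text{ subject to }\ Ax\le b,\ x\ge0.\tag{C}$$

Infeasible problems have $f=\infty$ and unbounded ones have $f=-\infty$. With interval data, the usual transformations between these forms may change the optimal values [7], so we prove our results for all three.

**Interval data.** We write $\boldsymbol A=[\underline A,\overline A]$ for the set of matrices lying entrywise between two given bounds, and $A_c$, $A_\Delta$ for its midpoint and radius. The same notation is used for vectors. An *interval coefficient* is an entry of positive radius.

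**Interval linear programming.** A choice of $A\in\boldsymbol A$, $b\in\boldsymbol b$, $c\in\boldsymbol c$ is a *realization*. With $k$ interval coefficients, the best and the worst optimal value over all realizations can be found by solving $2^{O(k)}$ LP problems [6, 9]. A single infeasible realization makes the worst value infinite. For this reason, Hladík [10] studied the *worst case finite optimal value*

$$\overline f_{fin}=\sup\{f(A,b,c):\ A\in\boldsymbol A,\ b\in\boldsymbol b,\ c\in\boldsymbol c,\ f(A,b,c)<\infty\},$$

where $\sup\emptyset=-\infty$. He showed that it is polynomially computable when only $c$ is uncertain and NP-hard when $b$ is uncertain. For real $A$ and $c$, he proposed to inspect the bases that are optimal for some realization, and pointed out that they may be few. Later work treats transportation and flow problems [8, 11, 20].

**Problem formulation.** This leaves two questions. How does the difficulty depend on the positions of the intervals? When is an inspection of bases provably efficient, and can another method do better? We answer them for a fixed number of interval coefficients in the smoothed model of Spielman and Teng [22].

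Put $H=(-b\mid A)$, with columns numbered $0,\dots,n$, and define $\boldsymbol H$ accordingly. The *uncertainty graph* $G$ has an edge between row $i$ and column $j$ whenever $\boldsymbol h_{ij}$ is an interval coefficient. Isolated vertices are omitted. The *rank* $r$ of $G$ is its number of vertices minus its number of components.

A *base instance* is an interval LP problem with rational endpoints in $[-1,1]$, together with a rational $\sigma\in(0,1]$. Let $N=m+n$, and let $\ell\ge N$ be the binary length of these data. Its *perturbation* adds $\sigma g$ to the midpoint of every coefficient, real ones included, and keeps the radii. The variables $g$ are independent. Each is a standard normal variable, rounded to the nearest multiple of $2^{-N^2}$ and clipped to $[-N^2,N^2]$. The perturbed instance is thus rational and has length $\ell^{O(1)}$.

The *randomized Strong Exponential Time Hypothesis* (SETH, cf. [13]) states that there is no $\alpha>0$ such that, for every $q$, satisfiability of $q$-CNF formulas in $\nu$ variables has a bounded-error algorithm with running time $2^{(1-\alpha)\nu}\nu^{O(1)}$.

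**Theorem 1.** *Fix one of the forms (A)–(C) and an uncertainty graph $G$ of rank $r\ge1$.*

*(a) For every fixed $k$, there is a deterministic algorithm that computes $\overline f_{fin}$ exactly for all rational instances with graph $G$ and at most $k$ interval coefficients. On the perturbation of any such base instance, its expected running time is*
$$\ell^{O(k)}\,(1/\sigma)^{r-1}.$$

*(b) Let $r\ge2$ and assume randomized SETH. There are no constants $C,\alpha>0$ and no randomized algorithm that, on the perturbation of every base instance with graph $G$ and real $c$, runs in expected time $\ell^{C}(1/\sigma)^{r-1-\alpha}$ and with probability at least $2/3$ finds $\overline f_{fin}$ within additive error $\sigma$.*

The exact output is $\pm\infty$ or a real algebraic number, given by a polynomial and an isolating interval. In forms (A) and (C), interval costs need not be counted in $k$, because $c$ can be fixed at $\overline c$.

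**Example 1.** *For $k$ interval right-hand sides, $G$ is a star and the exponent is $k-1$. The exponent is also $k-1$ for $k$ interval entries on the diagonal of $A$. A full $p\times q$ block of interval entries of $A$ has $pq$ parameters, but its exponent is only $p+q-2$.*

**Earlier work.** The closest upper bounds concern two-dimensional shadows of perturbed polyhedra, which correspond to one parameter in the objective. For a fixed plane, Huiberts, Lee and Zhang [12] bound the noise exponent between $1/2$ and $3/2$. For a semi-random plane, Bach and Huiberts [2] obtain $1/2$. Kelner and Nikolova [14] treat low-rank quasi-concave minimization over integral polytopes under a random rotation. The lower bounds of [2, 12] concern pivot steps, whereas Theorem 1(b) applies to all algorithms. Forests appear in [20] in a different role, as the structure of worst case scenarios in network flows.

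We borrow the following ideas. Separating bases by positive slacks and multipliers is used in [1, 2], and our packing argument uses Minty's parametrization of monotone sets [18]. The lower bound uses deformed cubes [15, 19], and the observation that hardness survives sufficiently small noise [4]. Worst case NP-hardness with very few parameters is known for related problems [5, 16, 23].

**Tools.** Let a subset of $\mathbb R^v$ be given by $s\ge2$ equations and non-strict inequalities of degree at most two.

* **(F1)** If the coefficients are rational with total length $L$, then emptiness of the set can be decided, and the supremum of a coordinate over it can be computed, in time $s^{O(v)}L^{O(1)}$ [3].
* **(F2)** The set has at most $2^{O(v+s)}$ connected components. This is the bound of [17], applied after adding squared slack variables.

In Sections 2–4, constants may depend on $k$.

## 2. General results

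We allow each row to be an equation or an inequality $\le$, and each column to be free or nonnegative. Column $0$ is nonnegative. For $x\in\mathbb R^{n+1}$ and $y\in\mathbb R^m$, put $u=-Hx$ and $s=H^Ty$. Define the convex cones

$$X(H)=\{x:\ x_j\ge0\text{ on nonnegative columns},\ u_i\ge0\text{ on inequalities},\ u_i=0\text{ on equations}\},$$

$$Y(H)=\{y:\ y_i\ge0\text{ on inequalities},\ s_j\ge0\text{ on nonnegative columns},\ s_j=0\text{ on free columns}\}.$$

Feasible solutions correspond to the elements of $X(H)$ with $x_0=1$. The dual problem maximizes $-b^Ty$ subject to $y_i\ge0$ on inequalities and to the conditions on $s_1,\dots,s_n$ above, with $s_j$ replaced by $(c+A^Ty)_j$.

A feasible realization has $X(H)\ne\{0\}$. An infeasible one has $Y(H)\ne\{0\}$, by Farkas' lemma. Both conditions are closed in $H$, by compactness of unit spheres. We call $H$ *critical* if both hold. If $x\in X(H)$ and $y\in Y(H)$ are nonzero, we call $(H,x,y)$ a *critical triple*. Critical matrices are closely related to the ill-posed instances of Renegar [21].

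**Patterns.** A row or column is *special* if it contains an interval coefficient, where $c_j$ is counted in column $j$. Column $0$ is always special. There are at most $2k+1$ special lines, and the remaining lines are called *exact*.

Let $\mathcal L$ consist of the exact inequality rows and the exact nonnegative columns. Each line in $\mathcal L$ has a *primal quantity*, $u_i$ or $x_j$, and a *dual quantity*, $y_i$ or $s_j$. In a critical triple, $y^Tu+s^Tx=0$ is a sum of nonnegative terms, so one of the two quantities vanishes.

A *pattern* is a set $B\subseteq\mathcal L$. A critical triple is *compatible* with $B$ if the primal quantities vanish on $\mathcal L\setminus B$ and the dual quantities vanish on $B$. The pattern is *critical* if it is compatible with a critical triple having $H\in\boldsymbol H$.

Compatibility of a primal–dual optimal pair is defined in the same way, with $(c+A^Ty)_j$ in place of $s_j$. Let $\varphi(B)$ be the supremum of the optimal values of those realizations that have an optimal pair compatible with $B$. This is the analogue of the worst value of a basis in [10].

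**Proposition 1.** *In polynomial time one can find at most $2^k$ realizations with the following property. The value $\overline f_{fin}$ is the maximum of their finite optimal values and of $\varphi(B')$ over all patterns $B'$ that contain a critical pattern.*

*Proof.* Fix a sign $\pi_i\in\{\pm1\}$ for each special row. Let $\mathcal N_\pi$ be the set of triples $(H,c,y)$ in which $(H,c)$ is a realization, $y$ is dual feasible, and $\pi_iy_i\ge0$ on special rows. In the variables $c$, $y$ and $h_{ij}y_i$, maximizing $-b^Ty$ over $\mathcal N_\pi$ is an LP problem. If it has an optimal solution, we record a corresponding realization.

None of the values in the statement exceeds $\overline f_{fin}$. Conversely, take a realization with finite optimal value $v$. With a dual optimal solution, it lies in some $\mathcal N_\pi$. Let $\mathcal S\subseteq\mathcal N_\pi$ be the subset on which $-b^Ty\ge v$.

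The set $\mathcal S$ is path connected. Indeed, take $(H,c,y)$ and $(H',c',y')$ in $\mathcal S$. A row with zero multiplier can be moved freely, so we may assume that $H$ and $H'$ agree in each row where $y_iy_i'=0$. Interpolate $c$ and $y$ linearly with parameter $\lambda\in[0,1]$. Where the rows of $H$ and $H'$ differ, use their average with weights proportional to $(1-\lambda)|y_i|$ and $\lambda|y_i'|$. Then $H^Ty$ is interpolated linearly too, so the path stays in $\mathcal S$.

Every feasible realization in $\mathcal S$ has a finite optimal value of at least $v$. There are three cases.

1. All realizations in $\mathcal S$ are feasible and $-b^Ty$ is bounded on $\mathcal S$. Then the recorded realization has a finite value of at least $v$, and we are done.
2. Some realization in $\mathcal S$ is infeasible. By connectedness, some matrix $H^*$ is a limit of both feasible and infeasible realizations from $\mathcal S$. It is critical.
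3. All realizations in $\mathcal S$ are feasible and $-b^Ty\to\infty$ along a sequence. Pass to a subsequence on which $H\to H^*$ and $y/\|y\|\to y^*$. Then $y^*\in Y(H^*)$, so $H^*$ is critical.

In cases 2 and 3, realizations with finite values of at least $v$ converge to a critical $H^*$. Along a subsequence, they have optimal pairs compatible with one pattern $B'$, so $\varphi(B')\ge v$. Along a further subsequence, their normalized primal solutions, including $x_0$, converge to a nonzero $x^*\in X(H^*)$. The lines of $\mathcal L$ at which the primal quantity of $x^*$ is positive form a critical pattern contained in $B'$. □

## 3. Number of critical patterns

We first prove a deterministic packing bound. The blocks below will be the components of $G$. Each block loses one dimension by normalization, and a further dimension is lost by scaling the primal vector against the dual one.

**Proposition 2.** *Let $d_1,\dots,d_h\ge2$, $r=\sum_l(d_l-1)$, $\rho\ge1$ and $0<\varepsilon\le1/2$. Let $\mathcal F$ be a family of pairs $(P,D)$ of vectors in $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_h}$ with $\|P\|,\|D\|\le\rho$ and $P_l^TD_l=0$ in every block. Suppose that any two different members satisfy*
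$$P^TD'\ge0,\qquad P'^TD\ge0,\qquad P^TD'+P'^TD\ge\varepsilon^2 .$$
*Then $|\mathcal F|=O(\varepsilon^{1-r}\log^2(1/\varepsilon))$, with a constant depending only on $r$ and $\rho$.*

*Proof.* Put $\theta=\varepsilon^2/(100\rho)$. If $\|P_1\|<\theta$, replace $P_1$ by a vector of norm $\theta$ orthogonal to $D_1$. Then treat $D_1$ in the same way. Each product $P^TD'$ changes by at most $4\theta\rho$. Hence, for different members and all $\lambda,\lambda'\in[1,2]$,

$$\lambda P^TD'+\lambda'P'^TD\ge\varepsilon^2/2.\tag{1}$$

Classify the members by the integers $a,b$ with $2^a\le\|P_1\|<2^{a+1}$ and $2^b\le\|D_1\|<2^{b+1}$. There are $O(\log^2(1/\varepsilon))$ classes. Fix one of them. For each of its members and each $\lambda\in\{1+\varepsilon,1+2\varepsilon,\dots\}\cap[1,2]$, put

$$(p_1,q_1)=(2^{-a}\lambda P_1,\ 2^{-b}D_1),\qquad (p_l,q_l)=(\lambda P_l,\ D_l)\quad(l>1).$$

Let $Z_l=(p_l-q_l)/\|p_l-q_l\|$, or any unit vector if $p_l=q_l=0$. The point $Z=(Z_1,\dots,Z_h)$ lies in a product of spheres of total dimension $r$. We claim that all these points are at mutual distance $\Omega(\varepsilon)$.

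If $p\perp q$ and $p'\perp q'$, then

$$\|(p-q)-(p'-q')\|^2=\|(p+q)-(p'+q')\|^2+4(p^Tq'+p'^Tq).\tag{2}$$

For two different members, (1) gives a block with $p_l^Tq_l'+p_l'^Tq_l\ge\varepsilon^2/(2h\rho^2)$. Moreover, $\|p_l-q_l\|$ and $\|p_l'-q_l'\|$ are at most $6\rho$. Applying (2) to the normalized pairs yields $\|Z_l-Z_l'\|=\Omega(\varepsilon)$.

For a single member, $Z_1$ lies in the plane of $P_1$ and $D_1$. Its angle with $-D_1$ is $\arctan(\kappa\lambda)$ for a fixed $\kappa\in(1/2,2)$. The derivative of this angle in $\lambda$ is at least $2/17$, which proves the claim.

The product of spheres contains only $O(\varepsilon^{-r})$ points so separated, and each member supplies $\lfloor1/\varepsilon\rfloor$ of them. Thus each class has $O(\varepsilon^{1-r})$ members. □

**Proposition 3.** *For the perturbation of a base instance with rank $r\ge1$, with any types of rows and columns, the expected number of critical patterns is*
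$$O\big(N^{4r-2}\,\sigma^{1-r}\log^2(N/\sigma)\big).$$

*Proof.* We begin with Gaussian noise that is neither rounded nor clipped. Write realizations as $H=H_c+T$, where $|T|\le H_\Delta$. Put $\varepsilon=\sigma/(20N^4)$.

Call a pattern $B$ *robust* if it is compatible with a critical triple, with $H\in\boldsymbol H$, such that $\|x\|_\infty,\|y\|_\infty\le2$, the primal quantities on $B$ are at least $\varepsilon$, and the dual quantities on $\mathcal L\setminus B$ are at least $\varepsilon$.

*Step 1: there are few robust patterns, whatever $H_c$ is.* Choose one such triple for each robust pattern. For a component of $G$ with row set $I$ and column set $J$, define the blocks

$$P_l=\big(x_J,\ (Tx)_I\big),\qquad D_l=\big((T^Ty)_J,\ -y_I\big).$$

Since $T$ is supported on the edges of $G$, we have $P_l^TD_l=0$ and $\|P\|,\|D\|\le4k$. For two triples,

$$P^TD'=y'^T(T'-T)x=y'^Tu+s'^Tx .$$

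All terms on the right are nonnegative. If $B\setminus B'\ne\emptyset$, one of them is at least $\varepsilon^2$. By Proposition 2, there are $O(\varepsilon^{1-r}\log^2(1/\varepsilon))$ robust patterns.

*Step 2: a pattern is robust almost as often as it is critical.* Let $\mathcal G$ be the event that all noise variables $g$ in $H_c$ satisfy $|g|\le2N$. Its complement has probability at most $2N^2e^{-2N^2}\le2^{-N}$.

Let $B$ be critical, with a triple normalized to $\|x\|_\infty=\|y\|_\infty=1$. Choose $p,q$ with $|x_p|=|y_q|=1$. There are at most $4N^2$ possibilities for $(p,q,x_p,y_q)$. Fix one, and define the following subsets of $\mathcal L$:

* $S$, the columns in $B$ other than $p$, and $Q$, the columns outside $B$;
* $S'$, the rows outside $B$ other than $q$, and $R$, the rows in $B$.

Writing $e_S$ for an indicator vector, put

$$\Psi(H)=(I-\varepsilon y_qe_qe_{S'}^T)\,H\,(I-\varepsilon x_pe_Se_p^T)-\varepsilon x_pe_Re_p^T+\varepsilon y_qe_qe_Q^T .$$

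Both matrix factors have determinant one, so $\Psi$ is a volume preserving affine bijection. The lines in $S$ and $S'$ are exact, so $Te_S=0$ and $e_{S'}^TT=0$. Therefore $\Psi(H_c+T)=\Psi(H_c)+T$.

Put $\tilde x=x+\varepsilon e_S$ and $\tilde y=y+\varepsilon e_{S'}$. Compatibility with $B$ gives $u_{S'}=0$, $s_S=0$, $\tilde x_Q=0$ and $\tilde y_R=0$. Using these, we obtain

$$-\Psi(H)\tilde x=u+\varepsilon e_R,\qquad \Psi(H)^T\tilde y=s+\varepsilon e_Q .$$

Hence $B$ is robust for the midpoint matrix $\Psi(H_c)$.

On $\mathcal G$, the entries of $H_c$ are at most $3N$ in absolute value. The absolute values of the entries of $\Psi(H_c)-H_c$ therefore sum to at most $10\varepsilon N^3=\sigma/(2N)$. Consequently, the Gaussian density at $\Psi(H_c)$ is at least $\exp(-1-1/(8N^2))>1/3$ times the density at $H_c$. A change of variables, summed over the possibilities above, gives

$$\Pr[B\text{ is critical and }\mathcal G]\le12N^2\Pr[B\text{ is robust}].$$

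Summing over the at most $2^N$ patterns and using Step 1 proves the bound for Gaussian noise.

*Step 3: discretization.* Fix $B$ and all entries of $H_c$ but one. The values of that entry for which $B$ is critical are the projection of a set given by $O(N)$ quadratic conditions on the entry, $T$, and unit vectors $x,y$. By (F2), they form a union of $2^{O(N)}$ intervals. Rounding and clipping change the distribution function of $g$ by at most $2^{-N^2}$. Replacing the noise variables one at a time thus changes the expected number of critical patterns by at most $2^{O(N)-N^2}=O(1)$. □

## 4. Pattern approach

To use Proposition 3, we must list the critical patterns without trying all patterns. The search of neighboring bases in [10] relies on convexity, which is lost when $A$ is uncertain. We use monotonicity in its place.

**Monotone systems.** Call an interval system *monotone* if all its special rows are inequalities and all its special columns are nonnegative. For realizations $H\le H'$ of such a system,

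$$X(H')\subseteq X(H),\qquad Y(H)\subseteq Y(H').\tag{3}$$

From a general system we form at most $2^{2k+1}$ monotone ones. Multiply each special equation and each special free column by $1$ or $-1$, and declare them an inequality and a nonnegative column, respectively. This changes neither $G$ nor $\mathcal L$. If the signs are chosen according to $y_i$ and $x_j$, a given critical triple remains critical. So every critical pattern of the original system is critical for one of the monotone systems.

**Proposition 4.** *For a monotone system, any two critical patterns are joined by a sequence of critical patterns in which consecutive members differ in one element. In polynomial time one can find a critical pattern or decide that none exists.*

*Proof.* Let $\mathcal X$ and $\mathcal Y$ be the sets of $H\in\boldsymbol H$ with $X(H)\ne\{0\}$ and $Y(H)\ne\{0\}$, respectively. They are closed and cover $\boldsymbol H$. By (3), $\mathcal X$ is closed downwards and $\mathcal Y$ upwards. If $\underline H\notin\mathcal X$ or $\overline H\notin\mathcal Y$, there is no critical pattern. Assume otherwise.

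For $H\in\boldsymbol H$, consider the polygonal path from $\underline H$ through $H$ to $\overline H$. It meets $\mathcal X$ in an initial segment and $\mathcal Y$ in a final one, so it meets $\mathcal X\cap\mathcal Y$ in a nonempty connected set. Suppose that $\mathcal X\cap\mathcal Y$ splits into two disjoint nonempty closed parts. Each path meets exactly one part, and the matrices $H$ whose path meets a given part form a nonempty closed set. This contradicts connectedness of $\boldsymbol H$. Hence $\mathcal X\cap\mathcal Y$ is connected.

Regard $x$ and $y$ in a critical triple as points of projective spaces. The triples then form a compact set that projects onto $\mathcal X\cap\mathcal Y$. The fibers are connected, because the projective image of a nonzero convex cone is connected. So the set of triples is connected.

This set is covered by finitely many closed sets, one for each critical pattern, consisting of the triples compatible with it. Their intersection graph is therefore connected. A triple compatible with $B$ and $B'$ is compatible with every pattern between $B\cap B'$ and $B\cup B'$. This proves the first claim.

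Membership in $\mathcal X$ and $\mathcal Y$ is decided by linear programming. Move from $\underline H$ to $\overline H$ by raising one interval entry at a time to its upper bound. If no matrix in this sequence is critical, there are consecutive matrices $H\in\mathcal X$ and $H'\notin\mathcal X$. Let them differ at $(i,j)$. Every nonzero $x\in X(H)$ has $x_j>0$, since otherwise $x\in X(H')$. After normalizing $x_j=1$, the largest value of $h_{ij}$ that keeps the matrix in $\mathcal X$ is the optimum of an LP problem. The resulting matrix is critical because $\mathcal Y$ is closed. Further LP problems give nonzero $x$ and $y$, and hence a critical pattern. □

**Processing one pattern.** Compatibility with $B$ imposes linear equations with real coefficients, namely those belonging to the exact lines. They define:

* a subspace $L_B$ containing $x$, in both a critical triple and an optimal pair;
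* a subspace $L_B^*$ containing $y$ in a critical triple;
* an affine space $\hat L_B^*$, possibly empty, containing $y$ in an optimal pair.

When $B$ grows, $L_B$ grows and $\hat L^*_B$ shrinks.

To test whether $B$ is critical, first reject it if $L_B=\{0\}$ or $L_B^*=\{0\}$. Otherwise apply (F1), with the interval coefficients and coordinates in these two spaces as variables, and with $\|x\|^2=\|y\|^2=1$. To compute $\varphi(B)$, apply (F1) in the same way to $L_B$ and $\hat L_B^*$. The conditions are now $x_0=1$, primal and dual feasibility, and equality of both objective values with one additional variable.

**The algorithm.**

1. For each of the monotone systems, list its critical patterns by a graph search based on Proposition 4.
2. For each listed $B$, list all $B'\supseteq B$ with $\hat L^*_{B'}\ne\emptyset$ by adding one element at a time. Compute $\varphi(B')$ for the original problem.
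3. Return the maximum of these values and of the finite optimal values of the realizations from Proposition 1.

*Proof of Theorem 1(a).* Every computed value is at most $\overline f_{fin}$. The list in step 1 contains all critical patterns of the original system, and $\varphi(B')=-\infty$ when $\hat L^*_{B'}=\emptyset$. So the algorithm is correct by Proposition 1. By (F1), it always stops in time $N^{O(N)}\ell^{O(1)}$.

Call the instance *generic* if all square submatrices of $H_c$ and of $(A_c^T\mid c_c)$ are nonsingular. Every value of $g$ has probability at most $2^{1-N^2}$. Expanding a determinant along a row and using induction shows that a given minor vanishes with probability at most $N2^{1-N^2}$. Non-generic instances therefore have probability $2^{O(N)-N^2}$ and contribute $\ell^{O(1)}$ to the expected time.

Now let the instance be generic. Let $m_s$ and $n_s$ be the numbers of special rows and columns. Let $\chi(B)$ be the number of exact columns that are free or belong to $B$, minus the number of exact rows not in $B$. Then

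$$\dim L_B=\max\{0,\ n_s+\chi(B)\},\qquad \dim L_B^*=\max\{0,\ m_s-\chi(B)\}.$$

The space $\hat L_B^*$ is nonempty exactly when $\chi(B)\le m_s$, and then its dimension is $m_s-\chi(B)$. Since $m_s+n_s\le2k+1$, every application of (F1) has $O(k)$ variables.

Adding an element to $B$ increases $\chi(B)$ by one, and a listed pattern has $\chi(B)>-n_s$. Thus $|B'\setminus B|\le2k$ in step 2. The total time is therefore $\ell^{O(k)}$ times one plus the number of patterns listed in step 1. The noise is symmetric, so Proposition 3 applies to each monotone system and gives the stated expectation. □

## 5. Lower bound

Fix a graph $G$ with $k$ edges and rank $r\ge2$. Consider a CNF formula with $\nu$ variables and $\mu\ge1$ nonempty clauses. After adding unused variables, $\nu=(r-1)d$ with $d\ge2$. Put $\delta=2^{-d}$. In this section, *polynomial* means bounded by a polynomial in $\nu+\mu$ that depends only on $G$.

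We use $r-1$ interval coefficients to encode $d$ truth values each. One further coefficient tightens a budget constraint. At the last feasible budget, the remaining variables are forced to evaluate the formula. The construction tolerates errors of size $\delta$ divided by a polynomial, which is what makes the exponent tight.

### 5.1. Encoding an assignment

Choose an edge $e_0$ between a row $i_0$ and a column $j_0$, with $j_0=0$ if column $0$ is a vertex of $G$. Extend $e_0$ to a spanning forest and then delete it. Root the two trees that arise at $i_0$ and $j_0$, and root every other tree at a column. Exactly $r-1$ vertices are not roots. Assign $d$ variables of the formula to each of them.

The edge $e_0$ carries a parameter $t_0\ge0$. Every other edge of $G$ carries a parameter $t_{ij}\in[-\tau,\tau]$, where $\tau=4^k$. Sums involving $t_{ij}$ run over these other edges. Each column vertex $j\ne0$ has a variable $x_j$, and $x_0=1$.

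We now introduce constraints, *weights* of variables, and one affine *signal* $\xi$ for each variable of the formula. Each vertex has its own copies of the auxiliary variables.

* **A root column $j\ne0$** has the constraint $x_j\ge1$ and weight $3k\tau+1$.

* **A non-root column $j$** has variables $p_0=x_j,p_1,\dots,p_d$ and constraints
$$p_{l+1}\le p_l\le2+2^{-l}-p_{l+1}\quad(0\le l<d),\qquad p_d\le1+\delta/2.\tag{4}$$
The weights are $0$ for $p_0$, $-2^{-l}$ for $p_l$ with $0<l<d$, and $-1$ for $p_d$. The signals are $\xi_l=2+2^{-l}-2p_l$ for $0\le l<d$.

* **A non-root row $i$** has variables $q_0,\dots,q_{d-1}$ and constraints
$$\sum_jt_{ij}x_j\le q_0,\qquad \pm q_l-2^{-l-1}\le q_{l+1}\quad(0\le l<d-1).\tag{5}$$
The first of these is row $i$. The weights are $2$ for $q_0$ and $2^{-l}$ for $q_l$ with $l>0$. The signals are $\xi_l=q_l$.

Put $U=2k\tau+d+2$. We bound each $x_j$, $j\ne0$, to $[0,U]$ and all other variables to $[-U,U]$. Let $W$ be the weighted sum of the variables plus $\sum_jt_{i_0j}x_j$. The *core problem* minimizes $W+t_0x_{j_0}$ subject to these constraints.

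**Proposition 5.** *There is a polynomial $K$ with the following property. For every truth assignment there are values $t_{ij}\in[-\tau,\tau]$ such that, for all $t_0\ge0$ and all changes of at most $\delta/K$ in the right-hand sides and objective coefficients, the core problem has a unique optimal solution. Its signals are at least $3\delta/4$ for true variables and at most $-3\delta/4$ for false ones.*

*Proof.* We construct a nondegenerate optimal basis of the unchanged problem. At a non-root vertex, let $\pi_0,\dots,\pi_{d-1}\in\{\pm1\}$ encode the truth values, with $1$ for true. Define

$$\lambda_{d-1}=\pi_{d-1}\delta,\qquad\lambda_l=\pi_l(\lambda_{l+1}+2^{-l-1}).$$

By downward induction, $\lambda_l$ has sign $\pi_l$ and $\delta\le|\lambda_l|\le2^{-l}-\delta$. Also $\lambda_{l+1}=|\lambda_l|-2^{-l-1}$.

At a non-root column, make the last constraint of (4) active, with multiplier $1-\delta$. At level $l$, make the left inequality active if $\pi_l=1$ and the right one otherwise, with multiplier $|\lambda_l|$. Downward induction gives
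$$1+\delta/2\le p_l\le1+2^{-l}-\delta/2 .$$
The inactive inequality at level $l$ thus has slack $\pi_l\xi_l\ge\delta$, and $x_j\in[1,2]$. The dual equations for $p_1,\dots,p_d$ hold by the recursion for $\lambda_l$.

At a non-root row, put $q_l=\lambda_l$. In (5), make row $i$ active, together with the inequality of sign $\pi_l$ at each level. The inactive inequalities have slack at least $2\delta$. Let $E_l$ be the multiplier of the active constraint that bounds $q_l$ from below. The dual equations give

$$E_{d-1}=2\delta,\qquad E_l=2^{-l}+\pi_lE_{l+1}\quad(0<l<d-1),\qquad E_0=2+\pi_0E_1.$$

Hence $2\delta\le E_l\le2^{1-l}-2\delta$ for $l>0$. The multiplier $y_i=E_0$ of row $i$ lies in $[1,3]$.

At the roots, put $x_j=1$ and $y_{i_0}=1$. It remains to satisfy the primal equations of the non-root rows and the dual equations of the non-root columns:

$$\sum_jt_{ij}x_j=\lambda_0^{(i)},\qquad\sum_it_{ij}y_i=\lambda_0^{(j)}.$$

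Here the superscript names the vertex. Put $t_{ij}=0$ outside the forest. Proceeding from the leaves, solve the equation of each vertex for the parameter of its parent edge. All $x_j$ and $y_i$ lie in $[1,3]$. So the absolute value of this parameter is at most $1$ plus three times the sum of the absolute values on the child edges. By induction, it is at most $4^a\le\tau$, where $a$ is the number of vertices in the subtree. Finally, the multiplier of $x_j\ge1$ at a root column is at least $3k\tau+1-3k\tau=1$, for every $t_0\ge0$.

All multipliers of active constraints and all slacks of inactive ones are now at least $\delta$. The active constraints form a square triangular system. They determine first the root variables, then $p_d,\dots,p_0$ at each column, and then $q_0,\dots,q_{d-1}$ at each row. Along each chain, a variable is plus or minus its predecessor, plus a right-hand side. Hence the inverse matrix has polynomial entries. For a sufficiently large polynomial $K$, the permitted changes move every slack, multiplier and signal by at most $\delta/4$. The basis then still gives the unique optimal solution. □

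### 5.2. Evaluating the formula

Add a variable $w_C\in[-4U,4U]$ for each clause $C$, and a variable $z\in[-5U,5U]$. Impose

$$w_C\ge\xi\ \text{ for each positive literal of }C,\qquad w_C\ge-\xi\ \text{ for each negative one},\qquad z\ge-w_C,\tag{6}$$

where $\xi$ is the signal of the variable in the literal. For a number $\omega\in(0,1]$ chosen below, row $i_0$ is the *budget constraint*

$$W+2\omega\sum_Cw_C+\omega z+t_0x_{j_0}\le2\Gamma,\qquad t_0\in[0,8\Gamma].\tag{7}$$

Here $\Gamma\ge1$ is a polynomial bound on $|W+2\omega\sum_Cw_C+\omega z|$, valid for all $t_{ij}$ and $\omega$ when all variables lie in $[-6U,6U]$.

The interval LP problem is to **minimize $-z$** subject to the core constraints, the bounds, (6) and (7). Its uncertainty graph is $G$.

An *$\eta$-change* of this problem alters each coefficient of each realization by at most $\eta$, continuously in the parameters $t$. This includes zero coefficients, the coefficients of the bounds viewed as inequalities, and a constant term of the objective.

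**Proposition 6.** *There are polynomials $K_1,K_2$ such that the following holds for $\omega=\delta/K_1$ and $\eta=\omega/K_2$. After any $\eta$-change, the supremum of the optimal values of the feasible realizations is at least $\delta/2$ if the formula is satisfiable, and at most $\delta/4$ otherwise.*

*Proof.* For given parameters $t$, let $\mathrm{LP}(t)$ minimize the left-hand side of the changed budget constraint subject to all the other changed constraints. Throughout, $K_2$ is taken sufficiently large.

The changed bounds confine all variables to $[-6U,6U]$. Consider the point with $x_j=2$ at root columns $j\ne0$ and with
$$p_l=1-l,\qquad q_l=2k\tau+1+l,\qquad w_C=4U-1,\qquad z=0.$$
It has slack at least $1$ in all the unchanged constraints other than (7), and so at least $1/2$ in the changed ones. Therefore $\mathrm{LP}(t)$ has an optimal solution, its optimal value is continuous in $t$, and its optimal multipliers have a polynomial sum.

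Take any optimal pair of $\mathrm{LP}(t)$. Move the changes of the matrix into the right-hand sides and the objective, by multiplying them by the primal and dual solutions. The pair is then optimal for the unchanged matrix, with right-hand sides and objective coefficients altered by at most $\eta'$. Here $\eta'$ is $\eta$ times a polynomial. We may assume that $\eta'\le\omega/20$, and that the changed objective of the interval problem differs from $-z$ by at most $\eta'$ at this point.

All signals lie in $[-3U,3U]$, so by (6) the lower bounds on $w_C$ and $z$ are inactive. By the dual equation for $z$, the multipliers of the constraints $z\ge-w_C$ sum to at least $\omega-\eta'>0$. One of these constraints is thus active. The upper bound on $z$ is then inactive, and the sum is at most $\omega+\eta'$.

By the dual equation for $w_C$, the multipliers of its literal constraints sum to at least $\omega-2\eta'>0$. One of them is active, the upper bound on $w_C$ is inactive, and the sum is at most $3\omega$.

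It follows that, at every optimal solution of $\mathrm{LP}(t)$, the changed objective of the interval problem is within $3\eta'$ of

$$\Phi(\xi)=\min_C\ \max_{\text{literals of }C}\ (\pm\xi),\tag{8}$$

where the sign is that of the literal.

Suppose that the formula is unsatisfiable. Then $\Phi(\xi)\le0$ for all real $\xi$. If a realization is feasible, then an optimal solution of $\mathrm{LP}(t)$ is feasible for it. Its optimal value is hence at most $3\eta'\le\delta/4$.

Suppose now that the formula is satisfiable. Take the values $t_{ij}$ that Proposition 5 gives for a satisfying assignment. Move the multipliers of the literal constraints into the objective. Then the core part of any optimal solution of $\mathrm{LP}(t)$ solves the core problem with data altered by at most $\eta'+6\mu\omega$. For sufficiently large $K_1$, this is at most $\delta/K$. Thus $\Phi(\xi)\ge3\delta/4$, for every $t_0\in[0,8\Gamma]$.

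The optimal value of $\mathrm{LP}(t)$ is below the right-hand side of the changed budget constraint for $t_0=0$. It is above it for $t_0=8\Gamma$, since $x_{j_0}\ge1/2$. By continuity, they are equal for some $t_0$. The feasible set of this realization is exactly the optimal set of $\mathrm{LP}(t)$. By (8), its optimal value is finite and at least $3\delta/4-3\eta'\ge\delta/2$. □

*Proof of Theorem 1(b).* Translate the variables other than the $x_j$ so that their lower bounds become zero. They carry no interval coefficients, so this preserves $G$, and it shifts the objective by a known constant. We obtain form (C). Writing the sign constraints as rows gives form (B), and adding slack columns gives form (A). Divide all data by a polynomial $K_3$ so that the endpoints lie in $[-1,1]$.

Take $\sigma=\eta/K_4$ for a sufficiently large polynomial $K_4$. Every noise term is at most $\sigma N^2$ in absolute value. After undoing the scaling and translation, every possible perturbation is therefore an $\eta$-change. In form (A), we also eliminate the slack variables. Their matrix is then $I+E$ with $E$ small, so this multiplies the errors by only a polynomial, and the result is continuous in $t$.

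By Proposition 6, the values of $\overline f_{fin}$ for satisfiable and unsatisfiable formulas lie on opposite sides of a known gap of length $\delta/(4K_3)$. For sufficiently large $K_4$, this exceeds $2\sigma$. The length $\ell$ is polynomial, and $1/\sigma$ is $2^d$ times a polynomial.

Suppose that an algorithm as in (b) exists, where we may assume $\alpha<1$. Sample the noise to within total variation distance $1/100$, which takes polynomial time. Run the algorithm for at most $20$ times its expected time bound. This decides satisfiability with probability greater than $3/5$, in time

$$(\nu+\mu)^{O(1)}\,2^{d(r-1-\alpha)}=(\nu+\mu)^{O(1)}\,2^{(1-\alpha/(r-1))\nu}.$$

For $q$-CNF formulas with fixed $q$, we may assume $\mu=\nu^{O(1)}$. The saving $\alpha/(r-1)$ does not depend on $q$, which contradicts randomized SETH. □

**Corollary 1.** *In each of the forms (A)–(C), and for every fixed uncertainty graph with at least two edges, computing $\overline f_{fin}$ is NP-hard, even with real $c$. In particular, it is NP-hard when $A$ and $c$ are real and only two right-hand sides are intervals.*

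*Proof.* A simple graph with at least two edges has rank at least two. The construction above takes polynomial time, and Proposition 6 applies to it without any perturbation. □

## 6. Conclusion

The classical bounds on the optimal value need only $2^{O(k)}$ LP problems. Discarding the infeasible realizations makes the problem NP-hard already for $k=2$. For fixed $k$, Gaussian noise restores polynomial expected time. The exponent of $1/\sigma$ is the rank of the uncertainty graph minus one, and under randomized SETH no algorithm improves on it. In this sense, an inspection of patterns at the boundary of feasibility is an optimal method.

We did not optimize the polynomial factor in the input size, whose degree grows linearly with $k$. Our model also perturbs the whole constraint matrix, so it does not preserve network structure. It remains open what the exponent is for transportation and flow problems when only the right-hand sides and costs receive noise.
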